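\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Arp}{\tilde A^{\rm rp}}
\newcommand{\Ars}{\tilde A^{\rm rs}}
\newcommand{\As}{\tilde A^{\rm s}}
\newcommand{\be}{\mathbf e}

\title{\bf A Short Proof of the Error Bounds for Randomized Spectral Clustering in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized sketching makes spectral clustering affordable on large networks. Zhang, Guo and Chang showed that it preserves the statistical rate. In a stochastic block model with edge probabilities at most $\alpha_n$, where $\alpha_n\ge c_0\log n/n$, the randomly projected adjacency matrix lies within $O(\sqrt{n\alpha_n})$ of the population matrix. Their proof imports a sharp concentration theorem for sparse random graphs and a tail bound for randomized subspace iteration. In this paper, we prove their theorem from first principles. The hard step, concentration of the adjacency matrix, comes down to one Cauchy--Schwarz inequality and the fact that the degrees of a graph sum to twice its number of edges. The argument adapts a recent operator method so that it works directly on sparse Bernoulli entries. It gives explicit constants and needs no oversampling and only logarithmically many power iterations. We also recover the misclassification bounds, the bounds for random sampling, and the extension to degree-corrected models.
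\end{abstract}

\section{Introduction}

Finding communities is a basic task in the analysis of network data. Spectral clustering does so by running $k$-means on a few eigenvectors of the adjacency matrix $A$. On a large network these eigenvectors are expensive, and it is common to compute them from a random sketch $\tilde A$ of $A$. One may project $A$ onto a random subspace of low dimension \citep{halko}, or discard a random part of its entries.

\citet{zgc}, henceforth ZGC, studied the statistical cost of both sketches under the stochastic block model (SBM) of \citet{holland}. Let $P$ be the population matrix, with entries at most $\alpha_n$, where $\alpha_n\ge c_0\log n/n$. Their main result, Theorem~1 of their paper, is that the projected matrix satisfies
\[
\|\Arp-P\|_2\le c_2\sqrt{n\alpha_n}
\]
with high probability. This is the rate attained by $A$ itself. They deduce a misclassification bound from it and prove parallel results for sampling.

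The difficulty of these theorems lies in the results they cite. The main one is the bound $\|A-P\|_2=O(\sqrt{n\alpha_n})$ of \citet{lei}, which the matrix Bernstein inequality misses by a factor $\sqrt{\log n}$. The projection step relies on \citet{halko}, and the sampling step on a second concentration theorem, due to \citet{bvh}.

We give a proof that uses none of these results. It has three features. First, one short lemma replaces both concentration theorems. Following \citet{heidary}, \citet{bknpw} and \citet{meller}, we let the noise matrix act on polynomials of low degree in its own entries. Our contribution is to bound this action directly for sparse Bernoulli entries, by the count in (A.4) below. No net, enumeration of walks, symmetrization, Gaussian comparison or concentration of measure is needed, nor any bound on the degrees of the observed graph. Second, the remaining steps are standard, and we prove each in a few lines in the form required. Third, the conclusions are somewhat stronger than those of ZGC.

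Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:theo} states the results, and Section~\ref{sec:ext} extends them to degree-corrected models. Section~\ref{sec:rel} compares the proof with earlier ones, and Section~\ref{sec:con} concludes. All proofs are in the supplemental material at the end. For the main theorem, the reader needs only Lemmas~\ref{lem:conc} and~\ref{lem:range} and the observation (2.1).

\section{Preliminaries}\label{sec:pre}

This section fixes the model and records the deterministic facts that turn a spectral norm bound into a clustering guarantee. Assumptions carry the same labels as in ZGC.

\subsection{Notation}

Throughout, $n\ge2$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a matrix $M$, $\|M\|_0$ counts its nonzero entries, $\|M\|_\infty$ is its largest entry in modulus, and ${\rm diag}(M)$ is its diagonal part. Its rows and columns are $M_{i*}$ and $M_{*j}$. The standard basis of $\mathbb R^n$ is $\be_1,\dots,\be_n$. An unordered pair of distinct nodes is written $ij$.

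\subsection{Stochastic block model}

The nodes are divided into nonempty communities $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$, the smallest size being $n_{\min}$. The membership matrix $\Theta\in\{0,1\}^{n\times K}$ has $\Theta_{ik}=1$ exactly when $i\in G_k$. Let $B\in[0,1]^{K\times K}$ be symmetric of rank $K'\le K$, and put $P=\Theta B\Theta\tp$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim{\rm Bernoulli}(P_{ij})$, $i<j$, are independent.

Write $P=U\Sigma U\tp$, where $U\in\mathbb R^{n\times K'}$ has orthonormal columns and $\Sigma$ is diagonal. Let $\gamma_n=\min_i|\Sigma_{ii}|>0$. For every symmetric matrix $\tilde A$,
\begin{equation}
\|\tilde A-P\|_2\le\varepsilon\ \Longrightarrow\ \tilde A\text{ has at most $K'$ eigenvalues of modulus greater than }\varepsilon. \tag{2.1}
\end{equation}
Indeed, a nonzero $x$ in the span of the corresponding eigenvectors has $\|\tilde Ax\|_2>\varepsilon\|x\|_2$, so $Px\ne0$. Thus $P$, which has rank $K'$, is injective on that span.

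\subsection{Spectral clustering}

Given a symmetric $\tilde A$, spectral clustering collects $K'$ leading orthonormal eigenvectors in a matrix $\hat U$. It then minimizes $\|\tilde\Theta\tilde X-\hat U\|_{\rm F}$ over membership matrices $\tilde\Theta$ and centroids $\tilde X\in\mathbb R^{K\times K'}$. As in the analysis of ZGC, this $k$-means problem is solved exactly. ``Leading'' means largest in modulus, as in \citet{lei}. When the nonzero eigenvalues of $P$ are positive, one may instead take the algebraically largest eigenvalues, as ZGC do, and our proofs cover both choices.

\begin{lemma}\label{lem:eigen}
We have $U=\Theta H$ for some $H\in\mathbb R^{K\times K'}$. With $\Delta={\rm diag}(\sqrt{n_1},\dots,\sqrt{n_K})$, the matrix $L=\Delta H$ has orthonormal columns, and $\Delta B\Delta=L\Sigma L\tp$. If $K'=K$, then $\|H_{k*}-H_{l*}\|_2^2=n_k^{-1}+n_l^{-1}$ for $k\ne l$.
\end{lemma}

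When $K'=K$, put $\delta_n=\min_{k\ne l}(n_k^{-1}+n_l^{-1})^{1/2}$. When $K'<K$, the clustering results require
\begin{equation}
\min_{k\ne l}\|H_{k*}-H_{l*}\|_2\ge\xi_n>0, \tag{A1}
\end{equation}
and we put $\delta_n=\xi_n$. In both cases the rows of $U$ agree within a community and are at least $\delta_n$ apart across communities.

We say that $\tilde\Theta$ \emph{has error at most $\Phi$} if there are sets $S_k\subseteq G_k$ and a permutation matrix $J$ such that
\begin{equation}
\sum_{k=1}^K\frac{|S_k|}{n_k}\le\Phi,\qquad (\tilde\Theta J)_{i*}=\Theta_{i*}\quad\text{for all }i\notin S_1\cup\dots\cup S_K. \tag{2.2}
\end{equation}
The loss $L_1(\tilde\Theta,\Theta)=\min_J\sum_k(2n_k)^{-1}\|(\tilde\Theta J-\Theta)_{G_k*}\|_0$ of ZGC is then at most $\sum_k|S_k|/n_k$, because a wrong row contributes two nonzero entries. The next lemma is the usual reduction of \citet{lei}.

\begin{lemma}\label{lem:cluster}
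(a) If $\|\tilde A-P\|_2\le\varepsilon$, then $\|\hat U-UO\|_{\rm F}^2\le8K'\varepsilon^2/\gamma_n^2$ for some orthogonal matrix $O$.

(b) Let the rows of $W\in\mathbb R^{n\times K'}$ agree within communities and be at least $\delta$ apart across communities. If $16\|\hat W-W\|_{\rm F}^2/(\delta^2n_{\min})\le\Phi<1$, then $k$-means on the rows of $\hat W$ has error at most $\Phi$.
\end{lemma}

Take $W=UO$ and $\hat W=\hat U$. It follows that when $\|\tilde A-P\|_2\le\varepsilon$, spectral clustering of $\tilde A$ has error at most
\begin{equation}
\Phi(\varepsilon):=\frac{128K'\varepsilon^2}{\gamma_n^2\delta_n^2n_{\min}},\qquad\text{provided that }\Phi(\varepsilon)<1. \tag{2.3}
\end{equation}

\section{Randomized spectral clustering}\label{sec:alg}

We recall the two algorithms of ZGC. In each, the added randomness is independent of $A$.

\subsection{Randomized spectral clustering via random projection}

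Choose integers $r,q\ge0$ with $K'+r\le n$. Draw $\Omega\in\mathbb R^{n\times(K'+r)}$ with independent standard Gaussian entries, compute a QR factorization $A^{2q+1}\Omega=QR$, and set
\[
\Arp=\Pi A\Pi,\qquad \Pi=QQ\tp.
\]
The leading eigenvectors of $\Arp$ are obtained by multiplying those of the small matrix $Q\tp AQ$ by $Q$. Clustering their rows gives $\tilde\Theta^{\rm rp}$.

\subsection{Randomized spectral clustering via random sampling}

Keep each pair $ij$ independently with probability $p_{ij}$, where
\begin{equation}
p_{ij}\ge p_{\min}>0. \tag{A5}
\end{equation}
Let $\As$ be the symmetric matrix with entries $A_{ij}/p_{ij}$ on the kept pairs and zero elsewhere. Its best approximation of rank $K'$, denoted by $\Ars$, retains the $K'$ leading terms of its eigendecomposition. Clustering the rows of the retained eigenvectors gives $\tilde\Theta^{\rm rs}$. Note that $\As=A$ when every $p_{ij}$ equals one.

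\section{Theoretical analysis}\label{sec:theo}

We begin with the concentration bound that serves both algorithms. For each algorithm we then bound the approximation error and the misclassification error.

\subsection{Concentration of the adjacency matrix}

\begin{lemma}\label{lem:conc}
Assume (A5), and let $v=\max_i\sum_{j\ne i}P_{ij}/p_{ij}$. For every $s>0$, with probability at least $1-n^{-s}$,
\begin{equation}
\|\As-P\|_2\le7\Big(\sqrt v+\frac{\sqrt{(s+4)\log n}}{p_{\min}}\Big). \tag{4.1}
\end{equation}
\end{lemma}

Here is the idea. Let $X=\As-\mathbb E\As$. Each entry of $X$ takes two values, so the coordinates of $X^m\be_i$ are combinations of square-free monomials. These monomials are indexed by graphs with at most $m$ edges. Multiplication by $X_{ij}$ adds the edge $ij$, removes it, or leaves it in place. Adding an edge at $j$ has total variance at most $v$. Different additions may produce the same graph, and the extra cost is governed by the degree of the other endpoint $i$ in that graph. These degrees sum to at most $2m$. Hence the moment order $m\asymp\log n$ enters as a term added to $v$, and not as a factor multiplying it.

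\subsection{Random projection}

The next lemma says that the projection loses little more than the noise level.

\begin{lemma}\label{lem:range}
Fix $A$ and $s>0$. With probability at least $1-n^{-s}$ over $\Omega$,
\begin{equation}
\|A(I-\Pi)\|_2\le n^{(s+3)/(2q+1)}\|A-P\|_2. \tag{4.2}
\end{equation}
\end{lemma}

Together the two lemmas give the main theorem.

\begin{theorem}\label{thm:rp}
Suppose that, for some $c_0>0$,
\begin{equation}
\max_{k,l}B_{kl}\le\alpha_n,\qquad\alpha_n\ge c_0\log n/n. \tag{A2}
\end{equation}
For every $s>0$, with probability at least $1-2n^{-s}$,
\begin{equation}
\|\Arp-P\|_2\le7\big(1+2n^{(s+3)/(2q+1)}\big)\Big(1+\sqrt{(s+4)/c_0}\Big)\sqrt{n\alpha_n}. \tag{4.3}
\end{equation}
In particular, suppose that for some $c_1,\tau>0$,
\begin{equation}
r\ge4,\quad r\log r\le n,\quad K'+r\le n,\quad q=c_1n^{1/\tau}. \tag{A3}
\end{equation}
Then, with the same probability,
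\begin{equation}
\|\Arp-P\|_2\le c_2\sqrt{n\alpha_n}, \tag{4.4}
\end{equation}
where $c_2$ depends only on $s,c_0,c_1,\tau$. For $n\ge n_0(s,c_1,\tau)$, one may take $c_2=35(1+\sqrt{(s+4)/c_0})$.
\end{theorem}

This contains Theorem~1 of ZGC, which asserts (4.4) with probability at least $1-6r^{-r}-2n^{-s}$. The conditions $r\ge4$ and $r\log r\le n$ play no role here. Moreover, (4.3) gives the same rate as soon as $q$ is at least a constant multiple of $\log n$.

\begin{remark}\label{rem:tau}
ZGC do not list $\tau$ among the arguments of $c_2$. Their proof fixes $\tau$ and lets $n\to\infty$, which is the case covered by the last sentence of Theorem~\ref{thm:rp}. No constant works uniformly in both $\tau$ and $n$, as we check in the supplemental material.
\end{remark}

We next recover Theorem~2 of ZGC. As in their proof, the constant $c_3$ is determined by $c_2$.

\begin{theorem}\label{thm:rpmis}
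Assume (A2), (A3), and also (A1) if $K'<K$. Let $c_3=(129c_2^2)^{-1}$, and suppose that
\begin{equation}
\frac{K'n\alpha_n}{\gamma_n^2\delta_n^2n_{\min}}\le c_3. \tag{A4}
\end{equation}
With probability at least $1-2n^{-s}$, the estimate $\tilde\Theta^{\rm rp}$ has error at most $c_3^{-1}K'n\alpha_n/(\gamma_n^2\delta_n^2n_{\min})$.
\end{theorem}

\begin{remark}
The bound on the link probabilities in Theorem~3 of ZGC follows as well. Their estimate $\tilde B_{kl}$ is the average of $\Arp$ over an estimated block, and $B_{kl}$ is the average of $P$ over a true block. The average of a matrix $M$ over an $a\times b$ block has modulus at most $\|M\|_2/\sqrt{ab}$. Put $\varepsilon=c_2\sqrt{n\alpha_n}$. In the setting of Theorem~\ref{thm:rpmis} and on the event (4.4), every estimated community has at least $(1-\Phi(\varepsilon))n_{\min}$ nodes. Bounding $\tilde B$ and $B$ separately gives
\[
\|\tilde B-B\|_\infty\le\frac{\varepsilon+\|P\|_2}{n_{\min}}\Big(1+\frac1{1-\Phi(\varepsilon)}\Big),
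\]
which implies their bound.
\end{remark}

\subsection{Random sampling}

Lemma~\ref{lem:conc} handles the randomness of the graph and of the sampling together, so no second concentration argument is required.

\begin{theorem}\label{thm:rs}
Assume (A5). For every $s>0$, with probability at least $1-n^{-s}$,
\begin{equation}
\|\Ars-P\|_2\le\psi_n:=14\Big(\sqrt v+\frac{\sqrt{(s+4)\log n}}{p_{\min}}\Big). \tag{4.5}
\end{equation}
Suppose also that (A1) holds if $K'<K$, and that $\Phi(\psi_n)<1$. Then on the same event $\tilde\Theta^{\rm rs}$ has error at most $\Phi(\psi_n)$.
\end{theorem}

Under (A2) we have $P_{ij}\le\min\{\alpha_n,1\}$, and therefore
\[
\sqrt v\le I_1:=\min\Big\{\sqrt{n\alpha_n/p_{\min}},\ \max_i\Big(\sum_{j\ne i}p_{ij}^{-1}\Big)^{1/2}\Big\}.
\]
The bound in Theorem~4 of ZGC is a constant $c_5$ times the maximum of $I_1$, $\sqrt{\log n}/p_{\min}$ and two further terms. Theorem~\ref{thm:rs} thus contains their Theorems~4 and~5, with $c_5=14(1+\sqrt{s+4})$, $\nu=s$ and $c_7=1/129$ in their notation.

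\section{Extensions}\label{sec:ext}

In the degree-corrected model, $P={\rm diag}(\vartheta)\Theta B\Theta\tp{\rm diag}(\vartheta)$ with $\vartheta\in(0,1]^n$. The proofs of (4.1)--(4.5) use only the rank of $P$ and the bounds on its entries, so these estimates hold unchanged. Spherical spectral clustering scales each nonzero row of $\hat U$ to unit length before running $k$-means.

Define $U,\Sigma,\gamma_n$ from $P$ as before. Put $\varphi_k=(\sum_{i\in G_k}\vartheta_i^2)^{1/2}$ and $\bar B_{kl}=\varphi_kB_{kl}\varphi_l$, and let $\tilde\vartheta_i=\vartheta_i/\varphi_k$ for $i\in G_k$. The following is Theorem~7 of ZGC with an explicit constant.

\begin{theorem}\label{thm:dc}
Let $\tilde A$ be $\Arp$ or $\Ars$, and define $\mu,\rho>0$ as follows.

(a) If $K'=K$, let $\mu^2=2$ and $\rho^2=\min_i\tilde\vartheta_i^2$.

(b) If $K'<K$, assume that $\min_kB_{kk}>0$, that $\max_i\Sigma_{ii}\le\bar\iota_n$, and that rows of $U$ from different communities have cosine at most $\xi_n'<1$. Let $\mu^2=2(1-\xi_n')$ and $\rho^2=\min_i\tilde\vartheta_i^2\cdot\min_k\bar B_{kk}/\bar\iota_n$.

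Then spherical spectral clustering of $\tilde A$ has error at most
\begin{equation}
\frac{512K'\|\tilde A-P\|_2^2}{\gamma_n^2\mu^2\rho^2n_{\min}}, \tag{5.1}
\end{equation}
provided that this quantity is less than one.
\end{theorem}

\section{Related work and discussion}\label{sec:rel}

Three lines of work bear on the proof: concentration of sparse random graphs, operator methods for random matrices, and the analysis of sketching and clustering.

\citet{lei} bound $\|A-P\|_2$ by the Kahn--Szemer\'edi method, in the form developed by \citet{feige}. One discretizes the sphere, separates light and heavy pairs of coordinates, proves degree and discrepancy estimates for the graph, and sums over dyadic scales in several cases. \citet{hajek} give a shorter derivation by symmetrization, which rests on the theorem of \citet{seginer} and on Talagrand's inequality. \citet{bvh} and \citet{lvhy} group closed walks by shape and compare with a smaller random matrix, whose norm must then be bounded separately. \citet{bbk} count nonbacktracking walks and use an Ihara--Bass formula. Lemma~\ref{lem:conc} is known from this literature up to its constants. What is new here is its proof.

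The closest earlier work represents a random matrix by a deterministic operator on polynomials, split according to its effect on the degree. We take this idea from that work. \citet{heidary} uses raising, preserving and lowering parts to analyze sparse subspace embeddings. \citet{bknpw} treat Gaussian matrices through Hermite polynomials and commutation relations. Their Theorem~1.5 gives a short proof of the Gaussian bound of \citet{bvh}, and our (A.4) is a discrete counterpart of their estimate for the creation part. The usual passage from a Gaussian bound to Lemma~\ref{lem:conc} takes four more steps: symmetrization, comparison of signs with Gaussians, a bound on the largest row norm of the sparse matrix, and an upgrade from the mean to the tail. Our argument is finite-dimensional and omits all four.

\citet{meller}, extending an argument he credits to \citet{fang}, uses the same compression to low degree as our (A.3). He bounds the transitions to a new vertex by orthogonality; these are the terms with $d_F(i)=1$ in (A.4). For the other transitions he uses a net and a comparison of the $L^4$ and $L^2$ norms of polynomials. His aim is a finer, two-sided estimate, and his constants depend on a moment ratio that is at least of order $\alpha_n^{-1/2}$ for sparse Bernoulli entries. For our purpose, weighting by the degree handles all raising transitions at once, and a Frobenius norm handles those that preserve the degree.

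We claim no new idea for the other steps. The use of Jensen's inequality in Lemma~\ref{lem:range} comes from \citet{halko}. That a crude bound on the inverse of a square Gaussian matrix suffices after logarithmically many iterations is also known; see \citet{woodruff} and, for spectral clustering, \citet{boutsidis}. Bounding that inverse through distances between columns and hyperplanes is standard \citep{sankar}. \citet{zt} study the required number of iterations much more finely. Lemmas~\ref{lem:eigen} and~\ref{lem:cluster} and Theorem~\ref{thm:dc} follow \citet{lei} and ZGC, with the required case of the theorem of \citet{davis} proved directly.

\section{Conclusion}\label{sec:con}

We proved the approximation and misclassification bounds of ZGC from the spectral theorem, elementary properties of Gaussian vectors, and the inequalities of Cauchy--Schwarz, Jensen and Markov. The simplification comes from working with the Bernoulli entries themselves, whose monomials are indexed by graphs. The proof uses independence of the edges through the orthogonality of these monomials. It would be interesting to know whether a similar count applies to networks with dependent edges, or yields the entrywise eigenvector bounds needed for exact recovery.

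\begin{thebibliography}{99}\small

\bibitem[Bandeira et~al.(2026)]{bknpw}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[Bandeira and van Handel(2016)]{bvh}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.

\bibitem[Benaych-Georges et~al.(2020)]{bbk}
F.~Benaych-Georges, C.~Bordenave and A.~Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:2141--2161, 2020.

\bibitem[Boutsidis et~al.(2015)]{boutsidis}
C.~Boutsidis, P.~Kambadur and A.~Gittens. Spectral clustering via the power method -- provably. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Davis and Kahan(1970)]{davis}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

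\bibitem[Fang(2026)]{fang}
Y.~Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405v1, 2026. As cited by Meller (2026).

\bibitem[Feige and Ofek(2005)]{feige}
U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 27:251--275, 2005.

\bibitem[Hajek et~al.(2016)]{hajek}
B.~Hajek, Y.~Wu and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 62:2788--2797, 2016.

\bibitem[Halko et~al.(2011)]{halko}
N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem[Heidary(2026)]{heidary}
D.~Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

\bibitem[Holland et~al.(1983)]{holland}
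P.~W. Holland, K.~B. Laskey and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5:109--137, 1983.

\bibitem[Lata{\l}a et~al.(2018)]{lvhy}
R.~Lata{\l}a, R.~van Handel and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 214:1031--1080, 2018.

\bibitem[Lei and Rinaldo(2015)]{lei}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43:215--237, 2015.

\bibitem[Meller(2026)]{meller}
R.~Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

\bibitem[Sankar et~al.(2006)]{sankar}
A.~Sankar, D.~A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem[Seginer(2000)]{seginer}
Y.~Seginer. The expected norm of random matrices. \emph{Combin. Probab. Comput.}, 9:149--166, 2000.

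\bibitem[Woodruff(2014)]{woodruff}
D.~P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10:1--157, 2014.

\bibitem[Zhang, Guo and Chang(2020)]{zgc}
H.~Zhang, X.~Guo and X.~Chang. Randomized spectral clustering in large-scale stochastic block models. arXiv:2002.00839, 2020.

\bibitem[Zhang and Tang(2022)]{zt}
Y.~Zhang and M.~Tang. Perturbation analysis of randomized SVD and its applications to statistics. arXiv:2203.10262, 2022.

\end{thebibliography}

\newpage
\begin{center}{\large\bf Supplemental Material}\end{center}

\subsection*{Proof of Lemma \ref{lem:eigen}}

We have $U=PU\Sigma^{-1}=\Theta H$ with $H=B\Theta\tp U\Sigma^{-1}$. Since $\Theta\tp\Theta=\Delta^2$, it follows that $L\tp L=U\tp U=I$. As $\Theta$ has full column rank, the identity $\Theta B\Theta\tp=\Theta H\Sigma H\tp\Theta\tp$ gives $B=H\Sigma H\tp$, that is, $\Delta B\Delta=L\Sigma L\tp$. If $K'=K$, then $L$ is orthogonal and $HH\tp=\Delta^{-2}$, which gives the distances. \QEDA

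\subsection*{Proof of Lemma \ref{lem:cluster}}

(a) By (2.1), every discarded eigenvalue of $\tilde A$ has modulus at most $\varepsilon$. This remains true for the algebraic ordering when $P$ is positive semidefinite, since then no eigenvalue of $\tilde A$ lies below $-\varepsilon$. Put $N=I-\hat U\hat U\tp$. Then $\|N\tilde A\|_2\le\varepsilon$, so $\|NP\|_2\le2\varepsilon$ and
\[
\|NU\|_2=\|NPU\Sigma^{-1}\|_2\le2\varepsilon/\gamma_n.
\]
Take a singular value decomposition $U\tp\hat U=O_1CO_2\tp$, and let $O=O_1O_2\tp$. Since $0\le C_{ii}\le1$,
\[
\|\hat U-UO\|_{\rm F}^2=2\sum_i(1-C_{ii})\le2\sum_i(1-C_{ii}^2)=2\|NU\|_{\rm F}^2\le8K'\varepsilon^2/\gamma_n^2.
\]

(b) Let $\tilde W=\tilde\Theta\tilde X$ be the $k$-means fit. The matrix $W$ is a competing fit, so $\|\tilde W-W\|_{\rm F}\le2\|\hat W-W\|_{\rm F}$. Let $S_k=\{i\in G_k:\|\tilde W_{i*}-W_{i*}\|_2\ge\delta/2\}$. Then
\[
\sum_k|S_k|\le16\|\hat W-W\|_{\rm F}^2/\delta^2\le\Phi n_{\min}<n_{\min},
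\]
so every set $G_k\setminus S_k$ is nonempty. Nodes in two different such sets have different rows of $\tilde W$, by the triangle inequality, and hence different labels. There are $K$ sets and only $K$ labels, so each set carries exactly one label. This proves (2.2). \QEDA

\subsection*{Proof of Lemma \ref{lem:conc}}

Put $w=1/p_{\min}\ge1$ and $X=\As-P+{\rm diag}(P)$. The diagonal of $X$ is zero, and the entries above it are independent and centered. Since $X_{ij}+P_{ij}\in\{0,p_{ij}^{-1}\}$ for $i\ne j$,
\begin{equation}
X_{ij}^2=b_{ij}^2+h_{ij}X_{ij},\qquad b_{ij}=\sqrt{P_{ij}(p_{ij}^{-1}-P_{ij})},\qquad h_{ij}=p_{ij}^{-1}-2P_{ij}. \tag{A.1}
\end{equation}
Thus $\mathbb EX_{ij}^2=b_{ij}^2$. Also $\sum_{i\ne j}b_{ij}^2\le v$ for each $j$, $b_{ij}^2\le w^2/4$, and $|h_{ij}|\le w$. Pairs with $b_{ij}=0$ have $X_{ij}=0$ almost surely, and we omit them from all sets and sums below.

\emph{Step 1: pass to a deterministic matrix.} For a set $F$ of pairs, let $\chi_F=\prod_{ij\in F}X_{ij}/b_{ij}$, with $\chi_\emptyset=1$. By independence, the random vectors $\chi_F\be_i$ are orthonormal for the inner product $\mathbb E f\tp g$. By (A.1),
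\begin{equation}
X_{ij}\chi_F=\begin{cases}b_{ij}\chi_{F\cup ij},&ij\notin F,\\ b_{ij}\chi_{F\setminus ij}+h_{ij}\chi_F,&ij\in F.\end{cases} \tag{A.2}
\end{equation}
Fix an integer $m\ge1$, and let $\mathcal H$ be the span of the vectors $\chi_F\be_i$ with $|F|\le m$. Let $M:\mathcal H\to\mathcal H$ be multiplication by $X$ followed by orthogonal projection onto $\mathcal H$. Each multiplication increases $|F|$ by at most one, so $X^m\be_i=M^m\be_i$. Hence
\begin{equation}
\mathbb E\|X\|_2^{2m}\le\mathbb E\|X^m\|_{\rm F}^2=\sum_{i=1}^n\mathbb E\|X^m\be_i\|_2^2\le n\|M\|_2^{2m}. \tag{A.3}
\end{equation}

\emph{Step 2: bound $M$.} Identify $\sum x(F,i)\chi_F\be_i\in\mathcal H$ with its coefficient vector $x$. The three terms in (A.2) give $M=T+T\tp+D$, where
\[
(Tx)(F,i)=\sum_{j:\,ij\in F}b_{ij}\,x(F\setminus ij,j),\qquad (Dx)(F,i)=\sum_{j:\,ij\in F}h_{ij}\,x(F,j).
\]
The matrix $D$ is block diagonal, with one block for each $F$. A block has at most $2m$ nonzero entries, each of modulus at most $w$. Bounding each block by its Frobenius norm gives $\|D\|_2\le w\sqrt{2m}$.

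Let $d_F(i)$ be the degree of $i$ in the graph $F$. The sum defining $(Tx)(F,i)$ has $d_F(i)$ terms. Apply the Cauchy--Schwarz inequality to it, and then substitute $F'=F\setminus ij$:
\begin{align}
\|Tx\|_2^2&\le\sum_{|F|\le m}\sum_i d_F(i)\sum_{j:\,ij\in F}b_{ij}^2\,x(F\setminus ij,j)^2\notag\\
&=\sum_{|F'|<m}\sum_jx(F',j)^2\sum_{i:\,ij\notin F'}b_{ij}^2\big(1+d_{F'}(i)\big)\ \le\ \Big(v+\frac{w^2}4\cdot2m\Big)\|x\|_2^2. \tag{A.4}
\end{align}
The last step uses $\sum_id_{F'}(i)=2|F'|\le2m$. Therefore
\[
\|M\|_2\le2\|T\|_2+\|D\|_2\le2\big(\sqrt v+w\sqrt{2m}\big).
\]

\emph{Step 3: conclude.} By (A.3) and Markov's inequality, $\|X\|_2\le2e(\sqrt v+w\sqrt{2m})$ except with probability at most $ne^{-2m}$. Choose $m=\lceil\frac{s+1}2\log n\rceil$. Then $ne^{-2m}\le n^{-s}$, and $2m\le(s+4)\log n$ because $2\le3\log n$. Finally, $\|{\rm diag}(P)\|_2\le1\le w\sqrt{2m}$ and $2e+1<7$, which gives (4.1). \QEDA

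\subsection*{Proof of Lemma \ref{lem:range}}

Put $\varepsilon=\|A-P\|_2$ and $\ell=2q+1$. The law of $\Omega$ is invariant under rotations, so we may work in an orthonormal basis in which $A={\rm diag}(\lambda_1,\dots,\lambda_n)$. Order it so that $|\lambda_i|>\varepsilon$ exactly when $i\le t$. By (2.1), $t\le K'$. If $t=0$, then $\|A\|_2\le\varepsilon$ and we are done. Otherwise write the first $t$ columns of $\Omega$ as $\binom GZ$, where $G$ is $t\times t$ and almost surely invertible.

Row $j$ of $G^{-1}$ has inner product one with $G_{*j}$ and is orthogonal to the other columns of $G$. Its length is therefore $1/|\zeta_j|$, where $\zeta_j$ is the component of $G_{*j}$ along a unit normal to those other columns. The variable $\zeta_j$ is standard Gaussian and independent of $Z$. Since $\mathbb P(|\zeta_j|<a)\le a$ for $a\ge0$,
\[
\mathbb P\big(\|Z_{*j}\|_2>u|\zeta_j|\big)\le\mathbb E\|Z_{*j}\|_2/u\le\sqrt n/u.
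\]
Take $u=n^{s+3/2}$ and a union bound over $j\le t$. With probability at least $1-n^{-s}$,
\begin{equation}
\|ZG^{-1}\|_2\le\sum_{j\le t}\|Z_{*j}\|_2/|\zeta_j|\le n^{s+5/2}. \tag{A.5}
\end{equation}

Assume (A.5), and let $x$ be a unit vector with $\Pi x=0$. Split $y=A^\ell x$ into its first $t$ coordinates $y_1$ and the rest $y_2$, so that $\|y_2\|_2\le\varepsilon^\ell$. As $x$ is orthogonal to the columns of $A^\ell\Omega$, we have $y\tp\Omega=0$, and hence $y_1\tp=-y_2\tp ZG^{-1}$. By Jensen's inequality,
\[
\|Ax\|_2^{2\ell}=\Big(\sum_i\lambda_i^2x_i^2\Big)^\ell\le\sum_i\lambda_i^{2\ell}x_i^2=\|y\|_2^2\le(1+n^{2s+5})\varepsilon^{2\ell}\le n^{2s+6}\varepsilon^{2\ell}.
\]
Taking roots and the supremum over $x$ proves (4.2). \QEDA

\subsection*{Proof of Theorem \ref{thm:rp}}

Apply Lemma~\ref{lem:conc} with all $p_{ij}=1$. By (A2), $v\le n\alpha_n$ and $\log n\le n\alpha_n/c_0$. So with probability at least $1-n^{-s}$,
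\[
\|A-P\|_2\le7\Big(1+\sqrt{(s+4)/c_0}\Big)\sqrt{n\alpha_n}.
\]
Since $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$,
\[
\|\Arp-P\|_2\le\|A-P\|_2+2\|A(I-\Pi)\|_2.
\]
Lemma~\ref{lem:range}, applied conditionally on $A$, now gives (4.3) with probability at least $1-2n^{-s}$.

Under (A3), the inequality $\log n\le\tau n^{1/\tau}$ shows that $n^{(s+3)/(2q+1)}\le\exp\{(s+3)\tau/(2c_1)\}$ for all $n$. The left side also tends to one as $n\to\infty$, so it is at most two for $n\ge n_0(s,c_1,\tau)$. This proves both claims about $c_2$. \QEDA

\subsection*{Proof of Remark \ref{rem:tau}}

This example is not used in any other proof. Take $K=K'=1$, $B=\alpha_n=\log n/n$, $r=4$, $c_0=c_1=1$ and $\tau=\log_2n$, so that $q=2$. Let $u=n^{-1/2}(1,\dots,1)\tp$ and $Y=A^5\Omega\in\mathbb R^{n\times5}$. Each statement below holds with probability tending to one.

By Lemma~\ref{lem:conc} and Chebyshev's inequality, $\|A\|_2\le2\log n$ and $\|A\|_{\rm F}^2\ge\frac12n\log n$. The number of eigenvalues of $A$ of modulus at least one is therefore at least $(\|A\|_{\rm F}^2-n)/\|A\|_2^2\ge n/(10\log n)$. Apply the law of large numbers to the corresponding rows of $\Omega$ in an eigenbasis of $A$. It gives $Y\tp Y\succeq n(20\log n)^{-1}I$.

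Given $A$, the vector $Y\tp u$ is centered Gaussian with covariance $\|A^5u\|_2^2I$, so $\|Y\tp u\|_2\le\log^6n$. Hence $\|\Pi u\|_2^2=u\tp Y(Y\tp Y)^{-1}Y\tp u\le20n^{-1}\log^{13}n$, and
\[
\|\Arp-P\|_2\ge u\tp Pu-\|A\|_2\|\Pi u\|_2^2\ge(1-o(1))\log n.
\]
This is not $O(\sqrt{n\alpha_n})=O(\sqrt{\log n})$. \QEDA

\subsection*{Proof of Theorem \ref{thm:rpmis}}

On the event (4.4), apply (2.3) with $\varepsilon=c_2\sqrt{n\alpha_n}$. This is allowed because, by (A4),
\[
\Phi(\varepsilon)=\frac{128}{129}\,c_3^{-1}\frac{K'n\alpha_n}{\gamma_n^2\delta_n^2n_{\min}}<1.
\]
The same identity gives the stated error bound. \QEDA

\subsection*{Proof of Theorem \ref{thm:rs}}

By (2.1), the eigenvalues of $\As$ discarded in forming $\Ars$ have modulus at most $\|\As-P\|_2$. Hence $\|\Ars-P\|_2\le2\|\As-P\|_2$. Now apply Lemma~\ref{lem:conc} and then (2.3). \QEDA

\subsection*{Proof of Theorem \ref{thm:dc}}

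The matrix $\bar\Theta={\rm diag}(\tilde\vartheta)\Theta$ has orthonormal columns, and $P=\bar\Theta\bar B\bar\Theta\tp$. As in Lemma~\ref{lem:eigen}, $U=\bar\Theta\bar H$ with $\bar H\tp\bar H=I$ and $\bar B=\bar H\Sigma\bar H\tp$. Thus $U_{i*}=\tilde\vartheta_i\bar H_{k*}$ for $i\in G_k$. In case (a), the rows of $\bar H$ are orthonormal. In case (b), $0<\bar B_{kk}\le\bar\iota_n\|\bar H_{k*}\|_2^2$. In both cases every row of $U$ has length at least $\rho$. After normalization, the rows agree within communities and are at least $\mu$ apart across communities.

Let $O$ be given by Lemma~\ref{lem:cluster}(a), whose proof does not use the block structure of $P$. Normalize the nonzero rows of $UO$ and $\hat U$ to obtain $W$ and $\hat W$. For vectors $a$ and $b\ne0$, the triangle inequality gives
\[
\Big\|\frac a{\|a\|_2}-\frac b{\|b\|_2}\Big\|_2\le\frac{2\|a-b\|_2}{\|b\|_2},
\]
where $a/\|a\|_2$ is read as zero if $a=0$. Therefore $\|\hat W-W\|_{\rm F}^2\le32K'\|\tilde A-P\|_2^2/(\gamma_n^2\rho^2)$. Lemma~\ref{lem:cluster}(b) with $\delta=\mu$ gives (5.1). \QEDA

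\end{document}
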